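# Imitating Infeasible Data: The Sample Complexity of Hybrid Reinforcement Learning from States Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning (RL) with an offline dataset of states alone. Its distribution covers a good policy but need not be the occupancy distribution of any policy. Given a Bellman-closed value class, polynomially many samples suffice if the learner can reset to the offline states. Song, Bagnell and Singh (2024) left open whether such resets are information-theoretically stronger than ordinary episodes.

We prove that they are, and determine by how much. Under Bellman closedness and for long horizons, the minimax sample complexity without resets is
$$\exp\Big(\Theta\big(\sqrt{H\log A\,\log(C/\varepsilon)}\big)\Big),$$
where $H$ is the horizon, $A$ the number of actions, $C$ the concentrability coefficient and $\varepsilon$ the accuracy. The upper bound comes from a reward-agnostic procedure that imitates the reachable part of the data. The lower bound holds even if the learner knows the offline distribution and may return to any state it has visited.

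**Keywords:** hybrid RL, learning from observations, resets, Bellman closedness, sample complexity

## 1 Introduction

Much of the data available to an RL agent records where good behavior takes place, without recording actions, rewards or transitions. Examples include images of a task in progress and configurations of a different robot. Such states can remove the need for global exploration, and theory offers two ways to use them.

- *Resetting to the data.* If the environment can be started at an offline state, policy search competes with any policy that the data cover (Kakade and Langford, 2002; Bagnell et al., 2003). The origin of the states is irrelevant.
- *Reproducing the data.* If the data are *admissible*, meaning that some policy generated them in the same environment, the learner can imitate that policy (Sun et al., 2019). The imitation then stands in for the resets (Song et al., 2024).

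The first route needs a simulator. The second is unavailable once the data have been filtered, augmented or collected elsewhere. Song et al. (2024) showed that inadmissible data can be exponentially hard to reproduce, and that the closest feasible distribution can miss the optimal policy. They suggested an exponential separation between resets and episodes, but noted that their examples do not amount to an information-theoretic lower bound. This leads to our question:

> *How many ordinary episodes does it take to compete with a policy covered by arbitrary offline states?*

### 1.1 Main contributions

We answer this question under Bellman closedness, the standard assumption of offline RL with single-policy coverage.

Our starting point is the tabular fine-tuning algorithm of Li et al. (2023). It imitates a dataset with a policy mixture that keeps the ratio of offline density to mixture occupancy small. That step reads only the marginals of the data, and it aims to cover them rather than match them. Both features make sense for data that no policy can produce.

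- **A subexponential algorithm.** We imitate the offline states one block of layers at a time, using a fractional power of this ratio. The power decreases from block to block, which limits the loss to a factor $O(C/\varepsilon)$ per block (Theorem 1). No structural assumption on the dynamics is needed.
- **A matching lower bound.** The resulting exponent is optimal up to a constant (Theorem 2). Hence resets to offline states are superpolynomially stronger than episodes, and also than resets to visited states.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. For a measure $\nu$ we put $\nu(g)=\sum_x\nu(x)g(x)$. For an event $E$ we put $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. Logarithms are natural unless a base is shown, and $c,c_0,c_1$ are universal constants. Throughout,
$$\Lambda:=\sqrt{H\log A\,\log(C/\varepsilon)}.$$

## 2 Preliminaries and problem settings

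**Episodic finite-horizon MDPs.** The state space consists of disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ of arbitrary size. The action set $\mathcal A$ has $A\ge2$ elements. The transitions $P_h$ and rewards $r_h\ge0$ are unknown, and the rewards along any path sum to at most one. A policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$ and state occupancy $d_h^\pi$. We set $V^\pi=V_1^\pi(s_1)$.

**Sampling mechanism.** There are two sources of data.

- *Offline states.* For each $h$, the learner receives $N$ states from an arbitrary unknown $\mu_h\in\Delta(\mathcal S_h)$. All draws are independent.
- *Online episodes.* The learner runs $K$ adaptively chosen policies from $s_1$ and observes the states and rewards.

The lower bound allows a stronger *local simulator*. A query names an action and either $s_1$ or a state returned by an earlier query. It receives the reward and a fresh next state. An episode amounts to $H$ queries.

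**Function approximation.** The learner knows finite classes $\mathcal F_h\subseteq[0,1]^{\mathcal S_h\times\mathcal A}$ and $\Pi_h\subseteq\mathcal A^{\mathcal S_h}$. Let $\Pi=\prod_h\Pi_h$ and $D=\max_h\log(|\mathcal F_h||\Pi_h|)$.

**Assumption 1 (Bellman closedness).**

(a) We have $r_H\in\mathcal F_H$. For $h<H$, $f\in\mathcal F_{h+1}$ and $\pi\in\Pi_{h+1}$, the class $\mathcal F_h$ contains the backup
$$(s,a)\mapsto r_h(s,a)+\mathbb E_{s'\sim P_h(s,a)}f(s',\pi(s')).$$

(b) Every $f\in\mathcal F_h$ has a greedy policy in $\Pi_h$.

It follows that $Q_h^\pi\in\mathcal F_h$ for all $\pi\in\Pi$, and that the classes are closed under the Bellman optimality operator.

**Concentrability of the offline states.** We use a state-only form of the partial concentrability of Li et al. (2023).

**Definition 1.** A policy $\pi$ is *$(C,\sigma)$-covered* if there is a set $\mathcal B$ of states, entered by $\pi$ with probability at most $\sigma$, such that $d_h^\pi(s)\le C\mu_h(s)$ for all $h$ and $s\in\mathcal S_h\setminus\mathcal B$.

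**Goal.** Given $C$ and $\varepsilon$, the learner must compete with an unknown covered policy $\pi^\star\in\Pi$, which need not be optimal.

## 3 Algorithm

### 3.1 Tests and parameters

Densities cannot be estimated on an arbitrary state space, so we compare measures through *tests*. Let $\mathcal G_h$ consist of those functions
$$s\mapsto f(s,\pi(s))-f'(s,\pi'(s)),\qquad f,f'\in\mathcal F_h,\quad \pi,\pi'\in\Pi_h,$$
that are nonnegative on all of $\mathcal S_h$. Tests take values in $[0,1]$, and $|\mathcal G_h|\le e^{2D}$.

Cut the horizon into $b=\lceil H/\ell\rceil$ blocks of length at most $\ell=\lceil\Lambda/\log A\rceil$. Block $j$ starts at layer $h_j=1+(j-1)\ell$. Set
$$\Gamma=\Big(\frac{10C}{\varepsilon}\Big)^b,\qquad \eta=\frac{\varepsilon}{2H\Gamma(2A^\ell+5b)},\qquad \mathcal U=\{1,2,4,\dots\}\cap[1,2C/\eta],$$
and $M_j=4C+2j\eta$. Note that $M_b\le5C$. For a large constant $c$, the online batch size and the offline sample size are
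$$n=\Big\lceil \frac{cA^{2\ell}}{\eta^{2}}\Big(\ell D+\log\frac{2H}\delta\Big)\Big\rceil,\qquad N=\Big\lceil c\Big(\frac C\eta\Big)^{9}\Big(D+\log\frac{2H}\delta\Big)\Big\rceil .$$

### 3.2 A three-stage algorithm

We build *roll-ins* $\rho_1,\dots,\rho_b$. Each $\rho_j$ is a mixture of policies for the layers before $h_j$, and $\nu_j$ is its state distribution at layer $h_j$. The roll-in $\rho_1$ is empty. Stages 1 and 2 are repeated for $j=1,\dots,b-1$ and use no rewards.

**Stage 1: estimating what the next block can reach.** Let $\Pi^{(j)}=\prod_{h_j\le h<h_{j+1}}\Pi_h$. For $\pi\in\Pi^{(j)}$, let $\nu_j^\pi$ be the state distribution at layer $h_{j+1}$ under $\rho_j$ followed by $\pi$.

Run $n$ episodes of $\rho_j$ followed by uniform actions. For each $\pi\in\Pi^{(j)}$ and $g\in\mathcal G_{h_{j+1}}$, estimate $\nu_j^\pi(g)$ by the average $\widehat\nu_j^\pi(g)$ of
$$A^\ell\,\mathbf 1\{\text{all actions in the block agree with }\pi\}\,g(s_{h_{j+1}}).$$

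**Stage 2: imitating the offline states.** Let $\widehat\mu$ be the empirical offline distribution at layer $h_{j+1}$, with support $\mathcal X$. For $\theta:\mathcal X\times\mathcal U\to[0,\infty)$, put
$$d_\theta(x)=\sum_{u}\theta(x,u)/u .$$
One can read $\theta(x,u)$ as a guess for the mass of $\pi^\star$-trajectories that arrive at $x$ and that the roll-in undersamples by a factor $u$. Then $d_\theta$ is the occupancy that the learner would obtain from this mass.

Let $\Theta_j$ be the polytope of pairs $(p,\theta)$, with $p\in\Delta(\Pi^{(j)})$, that satisfy
$$\sum_u\theta(x,u)\le C\widehat\mu(x)\quad\text{for all }x\in\mathcal X,\tag{1a}$$
$$\sum_{x,u}\theta(x,u)\,u^{1/j}\le M_j+\eta,\tag{1b}$$
$$d_\theta(g)\le\mathbb E_{\pi\sim p}\widehat\nu_j^\pi(g)+(5j+2)\eta\quad\text{for all }g\in\mathcal G_{h_{j+1}}.\tag{1c}$$
It is nonempty, since $\theta=0$ is feasible. Choose a pair $(\bar p,\bar\theta)$ that attains
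$$\min_{(\bar p,\bar\theta)\in\Theta_j}\ \max_{(p,\theta)\in\Theta_j}\ \sum_{x,u}\theta(x,u)\Big(u+\frac{C\widehat\mu(x)}{\eta\widehat\mu(x)+d_{\bar\theta}(x)}\Big)^{\frac1{j+1}}.\tag{2}$$
The roll-in $\rho_{j+1}$ runs $\rho_j$ and then an independent draw from $\bar p$.

The regularized ratio in (2) is the analogue of the imitation objective of Li et al. (2023). Their program has a small value because the behavior policy is a feasible solution. Here there is no behavior policy, so we weight the ratio by the parts of the data that appear reachable.

**Stage 3: policy learning.** We apply policy search by dynamic programming (Bagnell et al., 2003). For $h=H,\dots,1$, with $h$ in block $j$, run $n$ episodes that follow $\rho_j$, act uniformly at layers $h_j,\dots,h$, and then follow $\widehat\pi_{h+1},\dots,\widehat\pi_H$. Let $\widehat\pi_h$ maximize, over $\pi\in\Pi_h$, the average of
$$A\,\mathbf 1\{a_h=\pi(s_h)\}\sum_{t\ge h}r_t(s_t,a_t).$$
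Output $\widehat\pi$. The three stages use $K\le2Hn$ episodes in total.

## 4 Main results

**Theorem 1 (upper bound).** *Let Assumption 1 hold, and let $C\ge1$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. Fix any $(C,\sigma)$-covered $\pi^\star\in\Pi$. With probability at least $1-\delta$, the algorithm of Section 3 returns a policy with*
$$V^{\pi^\star}-V^{\widehat\pi}\le\varepsilon+\sigma .$$
*Its sample sizes satisfy*
$$N,\ K\ \le\ e^{c_1\Lambda}\,(ACH/\varepsilon)^{c_1}\big(D+\log(2/\delta)\big).$$

**Theorem 2 (lower bound).** *Let $A\ge3$, $C\ge2$, $\varepsilon\in(0,1/16]$ and $H\ge c_0\log A\log(C/\varepsilon)$. There is a family of MDPs that share their states, classes $\mathcal F_h,\Pi_h$ and distributions $\mu_h$, such that:*

1. *Every member satisfies Assumption 1 with $D\le H^2$, and has a $(C,0)$-covered optimal policy $\pi^\star\in\Pi$.*
2. *Consider any algorithm that knows all the $\mu_h$ and makes at most $e^{\Lambda/50}$ local simulator queries. On some member, its output has $V^{\pi^\star}-V^{\widehat\pi}>\varepsilon$ with probability at least $1/12$.*

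In the range of Theorem 2, each of $A$, $C/\varepsilon$ and $H$ is $e^{O(\Lambda)}$. So over problems with $D\le H^2$, $\sigma=0$ and $\delta=1/20$, the minimax sample complexity is $e^{\Theta(\Lambda)}$.

**Comparisons with other forms of access.** Under Assumption 1 and with $\sigma=0$, each of the following changes makes the problem polynomial. These arguments are known, and we recall them to locate the difficulty.

- *Resets to offline states.* Run Stage 3 from fresh offline states, with estimation error $\eta'$. The gap is then at most $2CH\eta'$.
- *Admissible data.* Suppose $\mu_h=d_h^{\pi}$ for all $h$ and one $\pi\in\Pi$. Match the tests one layer at a time, as in Sun et al. (2019) and Song et al. (2024). By Lemma 1 below, the errors only add up, and Stage 3 then has gap $O(CH^2\eta')$.
- *Labeled data.* If each offline state comes with a uniform action, its reward and its next state, pessimistic offline RL applies (Xie et al., 2021).

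**Comparison with Song et al. (2024).** For arbitrary states under Assumption 1, the best earlier guarantee we know is the $A^{O(H)}$ bound of importance sampling (Kearns et al., 1999). We know of no earlier superpolynomial lower bound. For fixed $A,C,\varepsilon$, our theorems give $e^{\Theta(\sqrt H)}$. The suggested separation therefore exists, but its exponent is $\sqrt H$ rather than $H$.

The assumptions differ in one respect. Song et al. require $Q^\pi\in\mathcal F$ for every deterministic policy, whereas Assumption 1 concerns only policies in $\Pi$. Theorem 2 makes no claim under their requirement.

## 5 Related works

**Hybrid RL.** Song et al. (2023) combine labeled data with online episodes under a bilinear rank condition. Li et al. (2023) treat labeled tabular data generated by a policy mixture. We take from them reward-agnostic imitation by covering, as well as partial concentrability. The state-only problem, the use of advantage functions as tests, and the order of forward imitation followed by backward search come from Song et al. (2024).

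**Coverage in online RL.** Xie et al. (2023) obtain polynomial bounds when one distribution covers all policies in the class. Mhammedi et al. (2024) weaken the required function approximation by using a local simulator. Amortila et al. (2024) design exploration objectives with regularized density ratios and bound them by exchanging a minimum and a maximum, as we do in Lemma 2. Theorem 2 shows that covering a single optimal policy is not enough, even when the covering distribution is known.

**Resets and policy search.** Krishnamurthy et al. (2025) compare access models for learners without a value class. Li (2026) studies resets with a realizable policy class and finds a rate $e^{\Theta(\sqrt H)}$ under pushforward concentrability. That problem has resets and lacks closedness, while ours has closedness and lacks resets.

The lock in Section 7 is a standard rich-observation construction (see Sekhari et al., 2021), and the gates use universal hashing (Carter and Wegman, 1979). The new task is to keep such a lock invisible to a small Bellman-closed class.

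## 6 Analysis of Theorem 1

The proof has three steps:

- bound the value of program (2);
- track how much the roll-ins undersample a trajectory of $\pi^\star$;
- convert this into a guarantee for Stage 3.

We use two properties of the tests, proved in Appendix A.

**Lemma 1.** *(i) If $g\in\mathcal G_{h+1}$ and $\pi\in\Pi_h$, then $s\mapsto\mathbb E_{s'\sim P_h(s,\pi(s))}g(s')$ belongs to $\mathcal G_h$. (ii) If $\pi\in\Pi$, then $\max_aQ_h^\pi(\cdot,a)-V_h^\pi$ belongs to $\mathcal G_h$.*

Each online estimate averages $n$ terms in $[0,A^\ell]$, which are independent given the earlier data. There are at most $2H$ batches, with at most $e^{(\ell+2)D}$ estimates each. By Hoeffding's inequality, all online estimates are within $\eta$ of their means with probability at least $1-\delta/2$.

### 6.1 Step 1: bounding the imitation objective

**Lemma 2.** *The value of (2) is at most $(2C)^{1/(j+1)}(M_j+\eta)^{j/(j+1)}$.*

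*Proof.* For $u,a>0$, the function $\log(u+a/t)$ has second derivative $t^{-2}-(t+a/u)^{-2}\ge0$ on $t>0$. Every positive power of $u+a/t$ is therefore convex. So the objective is continuous, convex in $\bar\theta$ and linear in $\theta$. By the minimax theorem, it suffices to bound it at $\bar\theta=\theta$ for each $(p,\theta)\in\Theta_j$.

Let $\theta(x)=\sum_u\theta(x,u)$, and discard the points where this is zero. Put
$$R(x)=\frac{C\widehat\mu(x)}{\theta(x)},\qquad \bar u(x)=\frac{\theta(x)}{d_\theta(x)}.$$
By (1a), $R(x)\ge1$. The ratio in (2) is at most $R(x)\bar u(x)$, so the bracket in (2) is at most $R(x)(u+\bar u(x))$.

Fix $x$ and draw $u$ from $\theta(x,\cdot)/\theta(x)$. Then $\mathbb E[\bar u/u]=1$. Since $u^{1/j}$ increases in $u$ and $(1+\bar u/u)^{1/j}$ decreases, Chebyshev's association inequality and Jensen's inequality give
$$\mathbb E(u+\bar u)^{1/j}\le\mathbb E u^{1/j}\cdot\mathbb E(1+\bar u/u)^{1/j}\le2^{1/j}\,\mathbb Eu^{1/j}.$$
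By Hölder's inequality and (1b), the objective is at most
$$\Big(\sum_x\theta(x)R(x)\Big)^{\frac1{j+1}}\Big(\sum_{x,u}\theta(x,u)(u+\bar u(x))^{1/j}\Big)^{\frac j{j+1}}\le C^{\frac1{j+1}}\big(2^{1/j}(M_j+\eta)\big)^{\frac j{j+1}}.\qquad\square$$

### 6.2 Step 2: showing that the roll-ins cover $\pi^\star$

Program (2) lives on the sample points. The next lemma, proved in Appendix A, carries its solution back to the population.

**Lemma 3.** *Let $\Phi$ be a fixed finite set of functions $\mathcal S_h\times\mathcal U\to[0,B]$. Let $\widehat\mu$ be the empirical distribution of $N$ independent draws from $\mu\in\Delta(\mathcal S_h)$. Suppose*
$$N\ge\frac{2B^2}{\eta^2}\Big(k\log|\Phi|+\log\frac1{\delta'}\Big),\qquad k=\Big\lceil\frac{8B^2}{\eta^2}\log(2|\mathcal U|)\Big\rceil .$$
*With probability at least $1-\delta'$, for every map $\widehat v:\mathcal S_h\to\mathcal U$ there is a kernel $\kappa:\mathcal S_h\to\Delta(\mathcal U)$ such that*
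$$\mathbb E_{x\sim\mu,\,v\sim\kappa(x)}\phi(x,v)\le\mathbb E_{x\sim\widehat\mu}\phi(x,\widehat v(x))+\eta\quad\text{for all }\phi\in\Phi.$$

Draw a fresh trajectory of $\pi^\star$, and let $X_j$ be its state at layer $h_j$. Let $\mathcal B$ be as in Definition 1. In expectations over this trajectory, the learner's data are held fixed.

**Lemma 4.** *With probability at least $1-\delta$, all online estimates are $\eta$-accurate, and there are random variables $1=U_1\le\dots\le U_b$ in $\mathcal U\cup\{\infty\}$ with the following properties. Each $U_j$ depends only on $X_1,\dots,X_j$ and on randomness independent of the trajectory. It is infinite only if one of these states lies in $\mathcal B$. Moreover,*
$$\mathbb E\big[U_j^{1/j};\,U_j<\infty\big]\le M_j,\tag{3a}$$
$$\mathbb E\big[g(X_j)/U_j\big]\le\nu_j(g)+5j\eta\quad\text{for all }g\in\mathcal G_{h_j}.\tag{3b}$$

*Proof.* The case $j=1$ is immediate. Suppose that $U_1,\dots,U_j$ have been defined using the data of the first $j-1$ iterations, and condition on these data. Write $\mu=\mu_{h_{j+1}}$, and let $g$ range over $\mathcal G_{h_{j+1}}$.

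*The comparator gives a point of $\Theta_j$.* For $u\in\mathcal U$ and $x\notin\mathcal B$ with $\mu(x)>0$, put
$$\tau(x,u)=\mathbb P(X_{j+1}=x,\,U_j=u)/\mu(x),$$
and put $\tau=0$ elsewhere. Coverage gives $\sum_u\tau(x,u)\le C$. Hence $\theta^\star(x,u):=\widehat\mu(x)\tau(x,u)$ satisfies (1a).

The function $\tau$ is independent of $\widehat\mu$. The functions $\sum_u\tau(x,u)u^{1/j}$ and $g(x)\sum_u\tau(x,u)/u$ take values in $[0,B]$, where $B=2C^2/\eta$. By Hoeffding's inequality, their means under $\widehat\mu$ and $\mu$ all differ by at most $\eta$, except with probability $\delta/(4H)$. Together with (3a), this gives (1b).

For (1c), let $\widetilde g(s)$ be the expectation of $g$ after running $\pi^\star$ through block $j$ from $s$. Repeated use of Lemma 1(i) shows that $\widetilde g\in\mathcal G_{h_j}$. The Markov property and (3b) give
$$d_{\theta^\star}(g)\le\mathbb E\frac{g(X_{j+1})}{U_j}+\eta=\mathbb E\frac{\widetilde g(X_j)}{U_j}+\eta\le\nu_j^{\pi^\star}(g)+(5j+1)\eta\le\widehat\nu_j^{\pi^\star}(g)+(5j+2)\eta .$$
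So $\theta^\star$, paired with the point mass at block $j$ of $\pi^\star$, lies in $\Theta_j$.

*Two empirical inequalities.* For $x\in\mathcal X$, let $\widehat v(x)$ be the least element of $\mathcal U$ that is at least
$$\frac{C\widehat\mu(x)}{\eta\widehat\mu(x)+d_{\bar\theta}(x)}.$$
It exists because this ratio is at most $C/\eta$. Set $\widehat v=1$ off $\mathcal X$, and define
$$\phi_0(x,v)=\sum_u\tau(x,u)\max\{u,v\}^{1/(j+1)},\qquad\phi_g(x,v)=Cg(x)/v .$$
The number $\max\{u,\widehat v(x)\}$ is at most twice the bracket in (2). Lemma 2 and $M_j\ge4C$ therefore give
$$\mathbb E_{\widehat\mu}\,\phi_0(x,\widehat v(x))\le(4C)^{\frac1{j+1}}(M_j+\eta)^{\frac j{j+1}}\le M_j+\eta.\tag{4a}$$
Next apply (1c) to $(\bar p,\bar\theta)$, and recall that $\nu_{j+1}=\mathbb E_{\pi\sim\bar p}\nu_j^\pi$. This gives
$$\mathbb E_{\widehat\mu}\,\phi_g(x,\widehat v(x))\le\eta+d_{\bar\theta}(g)\le\nu_{j+1}(g)+(5j+4)\eta.\tag{4b}$$

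*Defining $U_{j+1}$.* The functions $\phi_0,\phi_g$ take values in $[0,B]$ and are independent of $\widehat\mu$. Our $N$ meets the condition of Lemma 3 with $\delta'=\delta/(4H)$. Let $\kappa$ be the resulting kernel for $\widehat v$, and draw $v\sim\kappa(X_{j+1})$ with fresh randomness. Set $U_{j+1}=\max\{U_j,v\}$ if $X_{j+1}\notin\mathcal B$, and $U_{j+1}=\infty$ otherwise. By (4a) and (4b),
$$\mathbb E\big[U_{j+1}^{1/(j+1)};\,U_{j+1}<\infty\big]=\mathbb E_{\mu,\kappa}\,\phi_0\le M_j+2\eta=M_{j+1},$$
$$\mathbb E\big[g(X_{j+1})/U_{j+1}\big]\le\mathbb E_{\mu,\kappa}\,\phi_g\le\nu_{j+1}(g)+5(j+1)\eta .$$
The second line uses $U_{j+1}\ge v$ and coverage outside $\mathcal B$. This completes the induction. The offline failure probabilities sum to at most $\delta/2$. $\square$

### 6.3 Step 3: establishing the performance of policy search

Work on the event of Lemma 4. By Markov's inequality and (3a),
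$$\mathbb P(U_b>\Gamma)\le\sigma+5C\,\Gamma^{-1/b}=\sigma+\varepsilon/2.\tag{5}$$

Let $g_h=\max_aQ_h^{\widehat\pi}(\cdot,a)-V_h^{\widehat\pi}$, which is a test by Lemma 1(ii). Let $\nu_h'$ be the distribution of $s_h$ in the Stage 3 batch for layer $h$. Since $\Pi_h$ contains a greedy policy for $Q_h^{\widehat\pi}$, the choice of $\widehat\pi_h$ ensures that $\nu_h'(g_h)\le2\eta$.

For $h$ in block $j$, put $E_h=\{U_j\le\Gamma\}$. Let $\widetilde g_h\in\mathcal G_{h_j}$ be the expectation of $g_h$ under $\pi^\star$ as a function of the state at layer $h_j$. Uniform actions agree with $\pi^\star$ from layer $h_j$ up to layer $h$ with probability at least $A^{-\ell}$. As $g_h\ge0$, this gives $\nu_j(\widetilde g_h)\le A^\ell\nu_h'(g_h)$. By (3b),
$$\mathbb E[g_h(s_h);E_h]\le\Gamma\,\mathbb E\big[\widetilde g_h(X_j)/U_j\big]\le\Gamma(2A^\ell+5b)\eta=\frac{\varepsilon}{2H}.\tag{6}$$

Put $W_h=V_h^{\pi^\star}(s_h)-V_h^{\widehat\pi}(s_h)\le1$ along the trajectory of $\pi^\star$, with $W_{H+1}=0$ and $E_{H+1}=E_H$. The Bellman equations give $W_h\le g_h(s_h)+\mathbb E[W_{h+1}\mid s_h]$. The events $E_h$ decrease, and $E_h$ is independent of the future given $s_h$. Therefore
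$$\mathbb E[W_h;E_h]\le\mathbb E[g_h(s_h);E_h]+\mathbb E[W_{h+1};E_{h+1}]+\mathbb P(E_h\setminus E_{h+1}).$$
Summing over $h$ and using (5) and (6) yields $V^{\pi^\star}-V^{\widehat\pi}\le\varepsilon+\sigma$.

It remains to count samples. We have $A^\ell\le Ae^\Lambda$ and $b\le1+\Lambda/\log(C/\varepsilon)$. Since $10C/\varepsilon\le(C/\varepsilon)^5$, it follows that $\Gamma\le(10C/\varepsilon)e^{5\Lambda}$. Substituting into $\eta$, $n$ and $N$ proves Theorem 1. $\square$

## 7 Analysis of Theorem 2

The hard MDP consists of a lock, a sequence of gates and an exam.

- Near-optimal reward requires a secret, which is easy to learn only in the *short* version of the exam.
- The way to the short exam passes the gates on one of two tracks. The offline states cover the *hashed* track. On the *plain* track, each wrong password divides the chance of reaching the short exam by $q\asymp C/\varepsilon$.
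- The lock selects the track. All value functions agree at the two entrances, so they carry no information about the lock.

### 7.1 Step 1: constructing the instances

In this section, set
$$L=\lfloor\Lambda/4\rfloor,\qquad q=\Big\lfloor\frac{C}{16\varepsilon}\Big\rfloor\ge2,\qquad\ell=\Big\lceil\frac L{\log_2(A-1)}\Big\rceil,\qquad b=\Big\lceil\frac L{\log_2q}\Big\rceil .$$
Taking $c_0$ large makes $L$ large and $(L+\log A)/H$ small. The actions are the *letters* $\Sigma=\{0,\dots,A-2\}$ and an *exit action* $\dagger$.

An instance is specified by:

- passwords $w^0\in\{0,1\}^L$ and $w^1,\dots,w^b\in\Sigma^\ell$;
- pads $\zeta_1,\dots,\zeta_L:[2^L]\to\{0,1\}$;
- a secret $z\in[2^L]$.

From $s_1$, every action leads with probability $8\varepsilon$ to a uniformly random good state of the first lock layer. Otherwise it leads to an absorbing *null* state with zero reward.

**The lock ($L$ layers).** The $i$th layer has states $(x,e)\in[2^L]\times\{0,1\}$. A state is *good* if $e=\zeta_i(x)$ and *bad* otherwise. A move is *right* if the state is good and the action is $w^0_i$.

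For $i<L$, a right move leads to a uniform good state, and any other move leads to a uniform bad state. For $i=L$, a right move leads to the initial hashed state of round 1, and any other move leads to the plain state $[1;\varnothing]$.

**The gates ($b$ rounds of $\ell+1$ layers).** After $t\in\{0,\dots,\ell\}$ letters of round $j$, there are three kinds of state:

- hashed states $(\omega_1,\dots,\omega_t;y)$, with $\omega_i:\Sigma\to\mathbb Z_q$ and $y\in\mathbb Z_q$, where for $t=0$ there is only the initial state, with $y=0$;
- plain states $[m;v]$, with $m\in\{1,q^{-1},\dots,q^{-b}\}$ and $v\in\Sigma^t$;
- an exit state $\bot$.

The action $\dagger$ leads to $\bot$, and $\bot$ is absorbing throughout the rounds. Letters act as follows.

- For $t<\ell$, a letter $a$ at a plain state is appended to $v$. At a hashed state, a uniform $\omega_{t+1}$ is drawn and appended, and $\omega_{t+1}(a)$ is added to $y$.
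- For $t=\ell$, any letter triggers the gate. A hashed state moves to the next initial hashed state if $y=\sum_i\omega_i(w^j_i)$, and to $\bot$ otherwise. A plain state moves to $[m;\varnothing]$ if $v=w^j$, and to $[m/q;\varnothing]$ otherwise.

Define $m(s)$ to be $1$ at hashed states, $m$ at $[m;v]$, and $0$ at $\bot$.

After round $b$ comes a *switch* layer, with the states of a layer with $t=0$. There a letter leads to the short exam with probability $m(s)$, and to the long exam otherwise. The action $\dagger$ leads to the long exam.

**The exam ($L+1$ layers).** At each of $L$ steps, the state displays a fresh uniform vector $\xi\in\{0,1\}^{[2^L]}$. Action $1$ answers $1$, and every other action answers $0$. The answer is *correct for $z'$* if it equals $\xi_{z'}$.

- The long exam stores all vectors and answers in the state. Its last layer pays $\max\{3/4,\bar c_z\}$, where $\bar c_z$ is the fraction of answers correct for $z$.
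- The short exam draws a uniform step $i\in[L]$ on entry. Besides the current vector, it stores only $i$ and, after step $i$, the set of $z'$ for which that answer was correct. Its last layer pays $1$ if this set contains $z$, and $0$ otherwise.

All other rewards are zero. Any remaining layers contain only the null state.

The construction fits in the horizon. Indeed, $\log A\le1.1\log_2(A-1)$ and $C/\varepsilon<16(q+1)\le q^6$, so the number of layers is
$$2L+b(\ell+1)+3\le\frac{L^2}{\log_2q\,\log_2(A-1)}+5L+5\le\frac H3+5L+5\le H.$$

### 7.2 Step 2: verifying coverage

At the $L$ exam steps, let $\Pi_h$ consist of the rules "answer $\xi_{z'}$" for $z'\in[2^L]$, with action $0$ at the null state. At all other layers, let $\Pi_h$ consist of the constant actions.

Let $\pi^\star\in\Pi$ enter all passwords, play the letter $0$ at the gates and the switch, and answer $\xi_z$. Whenever it enters the lock, it earns reward $1$. Hence it is optimal, with value $8\varepsilon$.

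Define $\mu_h'$ as follows:

- in the lock, it is uniform on all pairs $(x,e)$;
- in the rounds and at the switch, it is uniform on the hashed states;
- in the exam, it is the state distribution of the short exam under fair random answers.

Given that $\pi^\star$ enters the lock, its density with respect to $\mu_h'$ is at most $2$, $q$ and $2$, respectively. For the last case, the stored set is uniform among all sets under $\mu_h'$, and uniform among the sets containing $z$ under $\pi^\star$.

Let $\mu_h$ be the equal mixture of $\mu_h'$ and the null state. At layers with a single state, let it be the point mass. Then $\mu_h$ does not depend on the instance, and
$$d_h^{\pi^\star}\le\max\{2,\,16\varepsilon q\}\,\mu_h\le C\mu_h .$$

### 7.3 Step 3: verifying Bellman closedness

Let $\mathcal F_H$ contain the last-layer rewards of all instances. Working backward, let $\mathcal F_h$ contain the backups of all $f\in\mathcal F_{h+1}$, under all $\pi\in\Pi_{h+1}$ and in all instances. Assumption 1(a) then holds by definition. All these functions take values in $[0,1]$ and vanish at the null state, which we ignore from now on. We must check Assumption 1(b) and the size of the classes.

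*The exam.* The transitions here do not depend on the instance. So every $f\in\mathcal F_h$ is the Q-function of some $\pi\in\Pi$ under some secret $z'$. Later answers of $\pi$ depend only on later vectors. The payoff cannot decrease when the current answer becomes correct for $z'$. Hence "answer $\xi_{z'}$" is greedy for $f$. At the payoff layer, every action is greedy.

*The switch.* Under such a $\pi$, the answers have the same law in both exams. The long and short exams are therefore worth
$$\alpha=\mathbb E\max\{3/4,\bar c_{z'}\}\qquad\text{and}\qquad\alpha-\gamma=\mathbb E\bar c_{z'},$$
with $\gamma\ge0$. So at the switch, $f(\cdot,\dagger)=\alpha$ and $f(\cdot,a)=\alpha-\gamma m$ for every letter $a$.

*The gates.* At a layer with $t$ letters, define for $w\in\Sigma^t$
$$\chi_w(s)=\begin{cases}\mathbf 1\{y=\sum_{i\le t}\omega_i(w_i)\},&s=(\omega_1,\dots,\omega_t;y),\\ m,&s=[m;w],\\ m/q,&s=[m;v],\ v\ne w,\\ 0,&s=\bot.\end{cases}$$
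In particular, $\chi_\varnothing=m$. For $t<\ell$ and letters $a,a'$, all three kinds of state obey the same identities:
$$\mathbb E[m(s')\mid s,a]=m(s),\qquad\mathbb E[\chi_{wa'}(s')\mid s,a]=\begin{cases}\chi_w(s),&a=a',\\ m(s)/q,&a\ne a'.\end{cases}\tag{7}$$
At hashed states, the last case holds because $\omega_{t+1}(a)-\omega_{t+1}(a')$ is uniform on $\mathbb Z_q$. At the gate of round $j$,
$$\mathbb E[m(s')\mid s,a]=\chi_{w^j}(s).\tag{8}$$

By backward induction with (7) and (8), every $f\in\mathcal F_h$ in the rounds has the form
$$f(\cdot,\dagger)=\alpha,\qquad f(\cdot,a)=\alpha-\gamma_a\psi_a\quad(a\in\Sigma),\tag{9}$$
where $\gamma_a\ge0$ and $\psi_a$ is $m$ or some $\chi_w$. The constant action $\dagger$ is therefore greedy.

*The lock.* At the first layer of round 1, each $\psi_a$ in (9) equals $m$, and both entrances have $m=1$. So every backup to the last lock layer is constant, and the constant does not depend on the instance. The same follows for the earlier lock layers and for $s_1$. Every action is greedy there.

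*Size.* There are at most $2^L$ functions at the payoff layer. Each backward step multiplies the count by at most $\max\{2^L,A\}$, for the choice of policy. Each gate contributes a further factor of at most $A^\ell$, for the choice of password. The pads and $w^0$ contribute nothing. Thus
$$D\le(H+2)(L+\log A)+H\log A\le H^2 .$$

### 7.4 Step 4: bounding what the learner can discover

Draw all parameters independently and uniformly. Evaluate the output policy by running it for one more episode. Condition on this episode entering the lock, an event independent of the learning phase. For large $c_0$, the total number of queries is at most $T=\lfloor2e^{L/10}\rfloor$.

Compare the true simulator with a *blank* simulator that has no parameters. The blank simulator returns uniform lock states and always ends the lock at $[1;\varnothing]$. It divides $m$ by $q$ at every gate, always selects the long exam, and pays $3/4$. Its other transitions are the true ones.

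Sample the pads lazily. Until a label $x$ repeats within a layer, each returned bit $e$ is masked by a fresh pad bit. It is therefore uniform whether the state is good or bad. Also, each returned lock state then has a unique path of queries from $s_1$, and it is good exactly when the lock actions on this path spell a prefix of $w^0$.

The two simulators can thus be coupled to agree until one of the following events occurs. We bound their probabilities in the blank run, whose transcript is independent of the passwords and of $z$.

1. A label repeats within a lock layer. This has probability at most $T^22^{-L}$.
2. A path through the lock spells $w^0$. This has probability at most $T2^{-L}$.
3. A gate query in some round $j$ has $v=w^j$. This has probability at most $T(A-1)^{-\ell}\le T2^{-L}$.
4. The true switch selects the short exam. In the blank run $m\le q^{-b}$ at the switch, so this has probability at most $T2^{-L}$.
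5. A payoff query has $\bar c_z>3/4$.

To bound the last event, draw in advance $T$ vectors for each exam step. Fix one vector and one answer per step, which can be done in at most $(2T)^L$ ways. For a fixed choice, the indicators of $\bar c_{z'}>3/4$ are independent over $z'\in[2^L]$. Each has mean at most $e^{-L/8}$, by Hoeffding's inequality. By the sub-Gaussian maximal inequality, the largest fraction of such $z'$ over all choices has expectation at most
$$e^{-L/8}+\sqrt{L\log(2T)/2^{L+1}} .$$
Since $z$ is uniform and independent of the blank run, event 5 has probability at most $T$ times this quantity.

All five bounds tend to zero as $L$ grows, so their sum is at most $1/20$ for large $c_0$. If none of the events occurs, the evaluation episode earns $3/4$. Removing the conditioning,
$$\mathbb E\big[V^{\pi^\star}-V^{\widehat\pi}\big]\ge8\varepsilon\Big(1-\frac34-\frac1{20}\Big)=1.6\,\varepsilon .$$
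The gap never exceeds $8\varepsilon$. It therefore exceeds $\varepsilon$ with probability at least $0.6/7>1/12$. This holds on average over the instances, and hence for one of them. $\square$

## 8 Discussion

Under Bellman closedness, offline states that cover one good policy reduce the cost of exploration from $A^{O(H)}$ to $e^{\Theta(\Lambda)}$. The two proofs balance the same quantities. Searching a block of $\ell$ layers costs about $A^\ell$, and each of the $H/\ell$ blocks dilutes the relevant trajectories by about $C/\varepsilon$.

Our results are statistical. Program (2) has a variable for every block policy and a constraint for every test, and we do not give an oracle-efficient implementation. The lower bound concerns online queries, so it remains possible that far fewer offline states suffice. We also have not determined the constant in the exponent.

## A Proofs of technical lemmas

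### A.1 Proof of Lemma 1

(i) Write $g=f(\cdot,\pi'(\cdot))-f'(\cdot,\pi''(\cdot))$, and let $\bar f,\bar f'\in\mathcal F_h$ be the backups of the two terms. The rewards cancel, so the function in question equals $\bar f(\cdot,\pi(\cdot))-\bar f'(\cdot,\pi(\cdot))$. It is nonnegative because $g$ is.

(ii) Take $f=f'=Q_h^\pi\in\mathcal F_h$. Evaluate the first at its greedy policy and the second at $\pi_h$. The difference is nonnegative. $\square$

### A.2 Proof of Lemma 3

For $\lambda\in\Delta(\Phi)$, let $\phi_\lambda=\sum_\phi\lambda(\phi)\phi$ and $\psi_\lambda(x)=\min_{v\in\mathcal U}\phi_\lambda(x,v)$. By the minimax theorem, every $\widehat v$ satisfies
$$\min_\kappa\max_{\phi\in\Phi}\Big\{\mathbb E_{\mu,\kappa}\,\phi-\mathbb E_{\widehat\mu}\,\phi(x,\widehat v(x))\Big\}\le\max_\lambda\big\{\mu(\psi_\lambda)-\widehat\mu(\psi_\lambda)\big\}.$$
We bound the right side by Maurey's sampling argument (Pisier, 1981).

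Call $\lambda'$ *sparse* if it is an average of $k$ point masses. There are at most $|\Phi|^k$ sparse vectors. By Hoeffding's inequality and the condition on $N$, with probability at least $1-\delta'$ they all satisfy
$$\mu(\psi_{\lambda'})-\widehat\mu(\psi_{\lambda'})\le\eta/2 .$$

On this event, fix any $\lambda$, and form $\lambda'$ from $k$ independent draws from it. For every $x$, the sub-Gaussian maximal inequality gives
$$\mathbb E\,|\psi_{\lambda'}(x)-\psi_\lambda(x)|\le\mathbb E\max_v|\phi_{\lambda'}(x,v)-\phi_\lambda(x,v)|\le B\sqrt{\frac{\log(2|\mathcal U|)}{2k}}\le\frac\eta4 .$$
So some sparse $\lambda'$ has $(\mu+\widehat\mu)(|\psi_{\lambda'}-\psi_\lambda|)\le\eta/2$. It follows that $\mu(\psi_\lambda)-\widehat\mu(\psi_\lambda)\le\eta$. $\square$
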